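# Nonnegative Conjugate Gradient Formulas with Exact Line Search Have No Dimension-Free Rate for Nonsmooth Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Wei-Yao-Liu formula, like many other conjugate gradient formulas, keeps its parameter β nonnegative. This paper shows that, under exact line search, nonnegativity rules out every dimension-free convergence rate for Lipschitz convex problems. For each deterministic nonnegative formula and each N, we construct a convex function of 2N+4 variables on which N iterations leave an error of at least cGD. Here G bounds the Lipschitz constant, D bounds the radius of the initial level set, and c is an absolute constant. On the Moreau-Yosida regularization with parameter λ, the best dimension-free error of such formulas has exactly the order min{GD, D²/(λN)}. In contrast, a simple formula that allows negative β, tuned with D and N, attains the optimal error GD/√(N+1) without regularization.

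**Keywords** Nonsmooth convex minimization, Conjugate gradient algorithm, Moreau-Yosida regularization, Exact line search, Lower complexity bound.

## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable. The problem

$$\min_{x\in R^n} f(x) \tag{1}$$

has the same solutions and optimal value as the minimization of its Moreau-Yosida regularization

$$F(x)=\min_{y\in R^n}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad \lambda>0. \tag{2}$$

A conjugate gradient method for either function takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{3}$$

where $g_k$ is a gradient or subgradient at $x_k$. Wolfe [19] applied such a recursion directly to (1), with resets, and related methods appear in [2, 10]. Li [12], Yuan, Wei and Li [20], and Jauny and Kumar [9] apply conjugate gradient methods to $F$. Hu, Liu and Wang [8] do so with the Wei-Yao-Liu (WYL) formula [18]

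$$\beta_k^{WYL}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{\|g_{k-1}\|^2},$$

and the first advantage they name is that this parameter is never negative. Nonnegativity has been a design principle since Powell [17] proposed it and Gilbert and Nocedal [6] used it to prove global convergence. The Fletcher-Reeves, Dai-Yuan, conjugate descent and PRP+ formulas all have this property under exact line search.

Every evaluation of $F$ requires solving another nonsmooth problem. It is therefore natural to ask whether a good formula can dispense with the regularization, or at least remain efficient as $\lambda\to0$.

The negative results known to us concern particular methods. Gradient descent with line search can stall at a kink [1, 19]. On smooth strongly convex functions, Nemirovski and Yudin [13] and Das Gupta, Freund, Sun and Taylor [3] give examples where classical formulas do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [11] prove lower bounds for subspace methods with prescribed memories. On the positive side, Drori and Taylor [4] attain the optimal nonsmooth rate with line searches that start from auxiliary points, so their method is not of the form (3).

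This paper shows that, under exact line search, the answer depends on the sign of $\beta_k$. Let $f$ be $G$-Lipschitz, and let the initial level set of the function being minimized lie within distance $D$ of a minimizer. The results are the following.

1. Without regularization, every deterministic formula with $\beta_k\ge0$ has worst-case error at least $cGD$ after any number $N$ of iterations, in dimension $2N+4$. The formula may use the whole history and may even know the minimizer. The examples are differentiable and have unique line minimizers.
2. On $F$, the best dimension-free error of such formulas has the order $\min\{GD,D^2/(\lambda N)\}$. Steepest descent already attains this order.
3. A formula that allows negative values, with a parameter chosen from $D$ and $N$, attains the optimal error $GD/\sqrt{N+1}$ on $f$ itself. The same bound holds on $F$ for every $\lambda$.

The lower bound behind the first two statements is the main contribution. It does not apply to the algorithm of [8], which caps its steps. Indeed, we show that a suitable cap is a second way to recover the optimal rate.

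Section 2 collects the definitions and known facts. Section 3 presents the optimal formula, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

We write $p(x)$ for the minimizer in (2) and $f^*=\min f$. The following facts are standard ([7], Chapter XV).

**Proposition 2.1**
The function $F$ is convex, $F\le f$, and $\nabla F$ is $1/\lambda$-Lipschitz. If $f$ is $G$-Lipschitz, then so is $F$. If $g\in\partial f(q)$ and $x=q+\lambda g$, then

$$p(x)=q,\qquad \nabla F(x)=g,\qquad F(x)=f(q)+\tfrac\lambda2\|g\|^2. \tag{4}$$

Let $\Phi$ denote the convex function to which (3) is applied. An *exact line search* returns

$$\alpha_k\in\arg\min_{\alpha\in R}\Phi(x_k+\alpha d_k),\qquad g_{k+1}\in\partial\Phi(x_{k+1}),\qquad g_{k+1}^Td_k=0. \tag{5}$$

Such a subgradient exists at every line minimizer. For differentiable $\Phi$ it is the gradient.

A *rule* is any sequence of maps that assign a real number $\beta_k$ to the data $(x_j,\Phi(x_j),g_j)_{j\le k}$. These data determine all earlier directions and step sizes. No continuity is required, and the maps may depend on $G$, $D$, $N$ and $\lambda$. Restart strategies are included, since a restart is the choice $\beta_k=0$.

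**Proposition 2.2**
Let $f$ be $G$-Lipschitz, and let $\{F\le F(x_0)\}$ lie within distance $D$ of a minimizer. Then (3) and (5), with $\Phi=F$ and $\beta_k=0$, give

$$F(x_N)-f^*\le\min\{GD,\ 2D^2/(\lambda N)\}.$$

This classical bound follows because $\Delta_k=F(x_k)-f^*$ satisfies $\Delta_0\le GD$ and $\Delta_k-\Delta_{k+1}\ge\lambda\|g_k\|^2/2\ge\lambda\Delta_k^2/(2D^2)$.

The next proposition uses the standard example from [4, 5].

**Proposition 2.3**
For every rule there are a convex $G$-Lipschitz function $f$ with minimizer $x^*$, and a run of (3) and (5) on $f$, such that $\|x_0-x^*\|=D$ and $f(x_N)-f^*=GD/\sqrt{N+1}$.

To see this, put $r=D/\sqrt{N+1}$ and $f(x)=G\max\{x^{(1)},\dots,x^{(N+1)},\|x\|-D-r\}$ on $R^{N+1}$. Its minimum is $-Gr$, attained at $-r(1,\dots,1)$. Condition (5) holds with $x_k=0$ and $g_k$ equal to $G$ times the $(k+1)$-th unit vector.

## 3. Algorithm

In this section $\Phi:R^n\to R$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. We write $\partial_\varepsilon\Phi$ for its $\varepsilon$-subdifferential.

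**Algorithm 3.1.**

**Step 0:** Choose $x_0$, a tolerance $\varepsilon\ge0$ and positive numbers $h_k$. Take $g_0\in\partial\Phi(x_0)$, and stop if $g_0=0$. Set $d_0=-g_0$, $t_0=h_0/\|g_0\|$ and $k=0$.

**Step 1:** Find $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}\in\partial_\varepsilon\Phi(x_{k+1})$ such that

$$\Phi(x_{k+1})\le\Phi(x_k),\qquad (t_k-\alpha_k)\,g_{k+1}^Td_k=0. \tag{6}$$

**Step 2:** If $g_{k+1}=0$, stop, since $x_{k+1}$ is $\varepsilon$-optimal. Otherwise put

$$t_{k+1}=\frac{h_{k+1}}{\|g_{k+1}\|},\qquad \beta_{k+1}=\frac{t_k-\alpha_k}{t_{k+1}}. \tag{7}$$

**Step 3:** Compute $d_{k+1}$ from (3), increase $k$ by one and return to Step 1.

**Remarks.**

(i) The exact line search (5) satisfies (6) with $\varepsilon=0$. For constant $h_k=h$, formula (7) reads

$$\beta_{k+1}=\frac{\|g_{k+1}\|}{\|g_k\|}\Big(1-\frac{\alpha_k\|g_k\|}{h}\Big).$$

It becomes negative after a long step.

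(ii) Minimization over the capped interval $[0,t_k]$ also yields (6), and then $\beta_{k+1}\ge0$.

(iii) If $\Phi$ is $G$-Lipschitz and $\varepsilon>0$, Step 1 is a finite procedure. Accept $\alpha_k=t_k$ if this does not increase $\Phi$. Otherwise bisect $[0,t_k]$ by the sign of the directional slope, starting with $g_k$ at the left end. Stop when the bracket has length at most $\varepsilon/(2G\|d_k\|)$. Return its left endpoint, together with the convex combination of the two endpoint vectors that is orthogonal to $d_k$.

(iv) The analysis uses two known ideas: Nesterov's estimate for normalized subgradients ([14], Section 3.2), and the coupling of the iterates with an auxiliary subgradient sequence [15, 16]. The point here is that this coupling can be written exactly in the form (3).

**Lemma 3.1**
Let $v_{-1}=x_0$ and $v_k=x_k+t_kd_k$. For all $k\ge0$,

$$g_k^Td_k=-\|g_k\|^2,\qquad v_k=v_{k-1}-t_kg_k,\qquad g_k^T(v_{k-1}-x_k)=0.$$

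*Proof*
The case $k=0$ is immediate. For $k\ge1$, (7) gives $v_{k-1}-x_k=(t_{k-1}-\alpha_{k-1})d_{k-1}=t_k\beta_kd_{k-1}$. This vector is orthogonal to $g_k$ by (6). The claims now follow from (3). □

**Theorem 3.1**
If Algorithm 3.1 generates $x_N$, then

$$\Phi(x_N)\le\max_{\|y-x^*\|\le r_N}\Phi(y)+\varepsilon,\qquad r_N=\frac{D^2+\sum_{k=0}^Nh_k^2}{2\sum_{k=0}^Nh_k}. \tag{8}$$

In particular, let $f$ be $G$-Lipschitz, $\varepsilon=0$ and $h_k=D/\sqrt{N+1}$. Then $\Phi=f$ and $\Phi=F$ give, respectively,

$$f(x_N)-f^*\le\frac{GD}{\sqrt{N+1}},\qquad F(x_N)-f^*\le\min\Big\{\frac{GD}{\sqrt{N+1}},\ \frac{D^2}{2\lambda(N+1)}\Big\}. \tag{9}$$

*Proof*
We may assume $g_N\ne0$. Put $\hat g_k=g_k/\|g_k\|$. By Lemma 3.1,

$$\|v_k-x^*\|^2=\|v_{k-1}-x^*\|^2-2h_k\hat g_k^T(x_k-x^*)+h_k^2.$$

Summation shows that $\hat g_k^T(x_k-x^*)\le r_N$ for some $k\le N$. The point $y=x^*+r_N\hat g_k$ then satisfies $g_k^T(y-x_k)\ge0$. Hence $\Phi(x_N)\le\Phi(x_k)\le\Phi(y)+\varepsilon$, which is (8).

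For the stated $h_k$ we have $r_N=D/\sqrt{N+1}$. Now (9) follows from $F(y)\le f(y)\le f^*+G\|y-x^*\|$ and $F(y)\le f^*+\|y-x^*\|^2/(2\lambda)$. □

By Proposition 2.3, no rule can improve the first bound in (9) under (5).

## 4. Lower Bound

Under (5), a nonnegative $\beta_k$ turns the search direction by at most a right angle. We construct a polygonal path that follows any such sequence of turns while staying near a sphere around the minimizer. Its edges will be almost level lines of a convex function.

Fix

$$\eta=10^{-6},\qquad \ell=\eta/4,\qquad \delta=\eta^4,\qquad s_0=\eta\sin\delta.$$

Two further absolute constants are used. First $\nu\in(0,s_0]$ is chosen sufficiently small, and then $R$ is chosen sufficiently large. The constants hidden in $O(\cdot)$ depend on neither of them.

A *frame* is a triple of vectors $(z,u,b)$ such that

$$\|u\|=\|b\|=1,\quad u^Tb=0,\quad b^Tz=1,\quad \gamma:=u^Tz\in[0,2\eta],\quad \|z+\ell u\|=R. \tag{10}$$

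Here $z$ is a vertex of the path and $u$ is the incoming direction. Let $e,e'$ be orthonormal vectors orthogonal to $V=\operatorname{span}\{z,u,b\}$, and define

$$w=\eta b-\sqrt{1-\eta^2}\,e,\qquad u(\psi)=u\cos\psi-w\sin\psi,\qquad w(\psi)=w\cos\psi+u\sin\psi.$$

For a turning angle $\phi\in[\delta,\pi/2+3\delta]$, put $\mu=\cos\phi$ and $s=\eta\sin\phi\in[s_0,\eta]$. The next direction and vertex are given by

$$u'=u(\phi),\qquad \tilde\gamma=z^Tu'=\mu\gamma-s,\qquad \gamma'=\sqrt{\ell^2+2\ell\gamma+\tilde\gamma^2}-\ell,$$

$$a=\gamma'-\tilde\gamma,\qquad z'=z+au'. \tag{11}$$

Let $P$ be the orthogonal projection onto the complement of $u'$. Set

$$b'=P(\rho b+\nu u+\kappa z)+\sigma e',\qquad \rho=\begin{cases}\mu(1-10s),&\mu>1/8,\\ 0,&\mu\le1/8,\end{cases} \tag{12}$$

where $\kappa$ and $\sigma\ge0$ are determined by $b'^Tz'=1$ and $\|b'\|=1$. We shall use

$$u'\equiv\mu u-sb\pmod e,\qquad Pb=b+su',\qquad Pu=u-\mu u',\qquad Pz=z-\tilde\gamma u'. \tag{13}$$

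**Lemma 4.1**
The triple $(z',u',b')$ is a well-defined frame, and $0\le\kappa=O(R^{-2})$. Moreover,

$$s/9\le a\le8s,\qquad a\le1.2s\ \text{ if }\phi\le1/20,\qquad a\ge1.7s\ \text{ if }\mu\le1/8. \tag{14}$$

*Proof*
Since $|\tilde\gamma|\le2\eta$, we have $u'^Tz'=\gamma'\in[0,2\eta]$. Also $\|z'+\ell u'\|^2=\|z\|^2-\tilde\gamma^2+(\gamma'+\ell)^2=R^2$. The equation $b'^Tz'=1$ reads

$$\kappa\|Pz\|^2=1-\rho(1+s\tilde\gamma)-\nu(\gamma-\mu\tilde\gamma).$$

The right side lies in $[0,2]$ because $\rho\le1-10s$, and $\|Pz\|^2=R^2-(\gamma'+\ell)^2$. This proves the claim on $\kappa$. The first term of $b'$ has norm at most $1-10s+\nu+O(R^{-1})<1$, so $\sigma$ exists.

By (11),

$$a(2\ell+\gamma'+\tilde\gamma)=2\ell(\gamma-\tilde\gamma),\qquad s\le\gamma-\tilde\gamma\le s\big(1+2\tan(\phi/2)\big)\le4s.$$

The factor $2\ell+\gamma'+\tilde\gamma$ lies in $[\ell,18\ell]$, which gives the first bound in (14). If $\phi\le1/20$, this factor is at least $2\ell-s\ge1.8\ell$, while $\gamma-\tilde\gamma\le1.06s$. This gives the second bound.

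If $\mu\le1/8$, then $\tilde\gamma^2\ge\frac{63}{64}\eta^2-\eta\gamma/4$. Hence $(\gamma'+\ell)^2\ge\eta^2+\eta\gamma/4\ge(\eta+\gamma/9)^2$, and

$$a\ge s+3\eta/4+\gamma/9-\gamma/8\ge1.7s. \qquad\square$$

The next two lemmas locate the later and the earlier vertices relative to a frame. They use the polygons

$$Q=\{(\xi,\zeta):\ \zeta\ge0,\ \ \xi+\eta^2\zeta\ge0,\ \ \zeta-\xi/4\le1/20,\ \ \xi-\zeta/20\le200\},$$

$$T=\{(U,B):\ 0\le B\le1.5,\ \ s_0/20\le U-B\le13.4\}.$$

**Lemma 4.2**
There is an absolute constant $\zeta_0>0$ such that, for every $(\xi,\zeta)\in Q$,

$$z'+\xi u'-\zeta b'\equiv t(z+\xi^+u-\zeta^+b)\pmod{e,e'},$$

where $t\in[0,1]$, $(\xi^+,\zeta^+)\in Q$ and $\zeta^+\ge\zeta_0$.

*Proof*
Put $L=a+\xi-\rho s\zeta$. By (12) and (13), the congruence holds with $t=1-\kappa\zeta\in[0,1]$ and

$$(\xi^+,\zeta^+)=(\xi^*,\zeta^*)+O(\nu+R^{-2}),\qquad \xi^*=\mu L,\qquad \zeta^*=sL+\rho\zeta.$$

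It suffices to show that $(\xi^*,\zeta^*)$ satisfies the four inequalities of $Q$ with a positive absolute margin. Recall that $s\ge s_0$.

On $Q$ we have $\zeta\le51$ and $|L|\le204$. From $a\ge s/9$ and $\zeta\le1/20+\xi/4$ we obtain

$$L\ge s/20+\min\{\xi,0\}. \tag{15}$$

If $\xi<0$, then $\zeta\le1/20$ and $\xi\ge-\eta^2\zeta$.

*Case $\rho=0$.* Here $s\ge0.99\eta$ and $-3\delta\le\mu\le1/8$, so $L\ge s/40$. The four inequalities follow from

$$\zeta^*\ge s^2/40,\qquad \xi^*+\eta^2\zeta^*\ge(\eta^2s-3\delta)s/40>0,\qquad \zeta^*-\xi^*/4\le408\eta,\qquad \xi^*\le26.$$

*Case $\rho>0$.* Here $\mu>1/8$ and $\rho\ge1/9$. If $\xi\ge0$, the first two inequalities follow at once from (15). If $\xi<0$, then (15) gives

$$\zeta^*\ge s^2/20+(\rho-\eta^2s)\zeta\ge s^2/20,$$

$$\xi^*+\eta^2\zeta^*\ge(\mu+\eta^2s)(s/20-\eta^2\zeta)+\eta^2\rho\zeta\ge s(1/160-\eta^2).$$

For the third inequality, $\xi\le L+s\zeta$ implies $(1-s/4)\zeta\le1/20+L/4$. Therefore $\rho\zeta\le\mu(1-9s)(1/20+L/4)$, and

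$$\zeta^*-\xi^*/4\le\mu(1-9s)/20+sL(1-9\mu/4).$$

If $\mu\ge1/2$, this is at most $1/20-s/4$, because $L\ge-\eta^2$. If $\mu<1/2$, it is at most $1/40+204\eta$.

For the fourth inequality, $L\le200+8s+(1/20-\rho s)\zeta$ gives

$$\xi^*-\zeta^*/20\le(\mu-s/20)(200+8s)+\mu s(1/2-\rho)\zeta.$$

This is at most $200-2s$ if $\rho\ge1/2$, and at most $110$ otherwise. □

**Lemma 4.3**
There is a constant $B_0>0$, independent of $R$, with the following property. For every $(U,B)\in T$, the orthogonal projection of $z-Uu-Bb$ onto $V'=\operatorname{span}\{z',u',b'\}$ equals $t(z'-U^+u'-B^+b')$, where $t>0$, $(U^+,B^+)\in T$ and $B^+\ge B_0$.

*Proof*
Write the point as $z'-y$, where $y=au'+Uu+Bb$. By (10), (12) and (13),

$$z'^Ty=O(1),\qquad u'^Ty=U^*,\qquad b'^Ty=B^*+\nu E+O(R^{-2}),$$

where

$$U^*=a+\mu U-sB,\qquad B^*=\rho\big[(1-s^2)B+\mu sU\big],\qquad E=(1-\mu^2)U+\mu sB.$$

Let $\omega z'+\hat Uu'+\hat Bb'$ be the projection of $y$ onto $V'$. Then

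$$\omega\gamma'+\hat U=u'^Ty,\qquad \omega+\hat B=b'^Ty,\qquad \omega\|z'\|^2+\gamma'\hat U+\hat B=z'^Ty.$$

Hence $\omega=O(R^{-2})$. The stated form thus holds with $t=1-\omega$ and

$$(U^+,B^+)=(U^*,B^*+\nu E)+O(R^{-2}).$$

We have $B^*\ge0$ and $E\ge U\sin^2\delta\ge s_0\sin^2\delta/20$. For large $R$, it follows that $B^+\ge B_0:=\nu s_0\sin^2\delta/40$. Since $E=O(1)$, the other inequalities of $T$ follow for small $\nu$ and large $R$ once we prove

$$B^*\le1.5-s/10,\qquad s/9\le U^*-B^*\le13.4-s/10. \tag{16}$$

If $\rho=0$, then $B^*=0$, and (14) gives $0.2s-45\delta\le U^*\le2$. Since $s\ge0.99\eta$, this proves (16).

If $\rho>0$, then $B^*\le(1-10s)(1.5+14.9s)\le1.5-s/10$. Direct expansion gives

$$U^*-B^*=a+\mu(1-\rho s)(U-B)+sB(10\mu-\mu\rho-1+\rho s).$$

All three terms are nonnegative, so the sum is at least $a\ge s/9$. If $\phi\le1/20$, then $\mu\rho\ge0.997$, and the sum is at most

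$$1.2s+13.4(1-0.997s)+1.5(8.004)s\le13.4-s/10.$$

If $\phi>1/20$, then $\mu\le0.999$, and the sum is at most $13.4(0.999)+24\eta<13.39$. □

We now iterate the construction in $R^{2N+4}$. Choose an orthonormal basis

$$u_0,\ b_0,\ \bar e,\ e_0,\dots,e_N,\ e_0',\dots,e_{N-1}',$$

and let $z_0=b_0+\sqrt{R^2-1-\ell^2}\,\bar e$. Frame $i+1$ is obtained from frame $i$ with the vectors $e_i,e_i'$ and any angle $\phi_i\in[\delta,\pi/2+3\delta]$. Quantities belonging to frame $i$ carry the subscript $i$. Note that $w_i$ is fixed before $\phi_i$ is chosen.

**Lemma 4.4**
There is an absolute constant $c_0>0$ such that, for all choices of the angles and all $\psi\in[0,2\delta]$:

(i) $w_i(\psi)^Tz_i\ge\eta/2$;

(ii) $w_i(\psi)^T(z_j-z_i)\le0$ for $j<i$;

(iii) $w_i(\psi)^T(z_{i+1}-z_i)=-a_i\sin(\phi_i-\psi)$;

(iv) $w_i(\psi)^T(z_j-z_i)\le-c_0$ for $j\ge i+2$, provided $\psi\le\phi_i$.

*Proof*
The left side of (i) equals $\eta\cos\psi+\gamma_i\sin\psi$, and (iii) follows from (11).

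For (ii), note that $z_j=z_{j+1}-a_ju_{j+1}$ and $(a_j,0)\in T$. This settles the case $j=i-1$. For $m\ge j$, we have $V_{m+1}\subset V_m+\operatorname{span}\{e_m,e_m'\}$, and $z_j$ is orthogonal to $e_m,e_m'$. The projection of $z_j$ onto $V_{m+1}$ can therefore be computed by first projecting onto $V_m$.

For $j\le i-2$, repeated use of Lemma 4.3 shows that the projection of $z_j$ onto $V_i$ is $t(z_i-Uu_i-Bb_i)$, with $t>0$, $(U,B)\in T$ and $B\ge B_0$. Comparing norms gives $t\le(R+1)/(R-20)$. Since $U\ge s_0/20$, for large $R$ we obtain

$$b_i^Tz_j=t(1-B)\le1=b_i^Tz_i,\qquad u_i^Tz_j=t(\gamma_i-U)\le\gamma_i=u_i^Tz_i.$$

As $e_i$ is orthogonal to $z_i$ and $z_j$, (ii) follows.

For (iv), start from $(0,0)\in Q$ in frame $j$ and apply Lemma 4.2 down to frame $i+1$. Modulo the vectors $e_m,e_m'$ with $m\ge i+1$, all of which are orthogonal to $w_i(\psi)$, we get

$$z_j\equiv ty,\qquad y=z_{i+1}+\xi u_{i+1}-\zeta b_{i+1},$$

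with $t\in[0,1]$, $(\xi,\zeta)\in Q$ and $\zeta\ge\zeta_0$. By (13), $w_i(\psi)^TP_ib_i=\eta\mu_i\cos(\phi_i-\psi)$. Hence

$$w_i(\psi)^T(y-z_i)=-(a_i+\xi)\sin(\phi_i-\psi)-\zeta\big[\rho_i\eta\mu_i\cos(\phi_i-\psi)+O(\nu+R^{-2})\big].$$

If $\rho_i=0$, then $a_i+\xi\ge\eta$ and $\sin(\phi_i-\psi)\ge1/2$, so this quantity is at most $-\eta/4$. If $\rho_i>0$, the bracket is at least $\eta/1000$. Since $\xi\ge-\eta^2\zeta$, the quantity is then at most $-\eta\zeta_0/2000$. Finally,

$$w_i(\psi)^T(z_j-z_i)=t\,w_i(\psi)^T(y-z_i)-(1-t)\,w_i(\psi)^Tz_i,$$

and (i) completes the proof. □

The following theorem is the main result. It covers all nonnegative rules and also allows slightly negative values.

**Theorem 4.1**
There is an absolute constant $c\in(0,1)$ with the following property. Let $G,D,\lambda>0$ and $N\ge1$, and consider any rule satisfying

$$\beta_k\ge-c\,\|g_k\|/\|d_{k-1}\|. \tag{17}$$

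Put $G_0=\min\{G,\ cD/(\lambda N)\}$. Then there are a convex $G_0$-Lipschitz function $f$ on $R^{2N+4}$ and a point $x_0$ such that:

(i) $cG_0\|y\|\le f(y)\le G_0\|y\|$ for all $y$, and $\{F\le F(x_0)\}\subset\{\|x\|\le D\}$;

(ii) when (3) and (5) are applied to $F$, each of the first $N$ line searches has a unique solution;

(iii) the resulting point satisfies

$$F(x_N)\ge f(p(x_N))\ge\max\{\tfrac12F(x_0),\ cG_0D\}.$$

*Proof*
We first work in normalized units and assume $\lambda\le\bar\lambda:=c_1/N$, where

$$c_1=\min\{\eta/120,\ c_0/20,\ s_0\delta/200\}.$$

We generate data for the rule, then find a function that produces these data, and finally rescale.

*Generating the data.* Put $q_0=z_0$ and $H_i=\eta/8-3i\bar\lambda$. At iteration $k$ we maintain a frame index $i=i(k)$, an angle $\psi_k$ and a number $r_k$. They start from $i(0)=0$, $\psi_0=0$ and $r_0=1$. The rule receives

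$$g_k=r_kw_i(\psi_k),\qquad x_k=q_i+\lambda g_k,\qquad\text{and the value }\ H_i+\tfrac\lambda2\|g_k\|^2. \tag{18}$$

For $k\ge1$, the direction $d_{k-1}$ will be a positive multiple of $u_i(\psi_k)$. By (3), $d_k$ is then a positive multiple of $u_i(\psi_k+\theta_k)$, where $\cot\theta_k=\beta_k\|d_{k-1}\|/\|g_k\|$. If $c\le\delta$, then (17) gives $0<\theta_k\le\pi/2+\delta$. For $k=0$ the same description of $d_k$ holds with $\theta_0=\pi/2$. There are two kinds of steps.

- If $\psi_k+\theta_k<\delta$ or $\theta_k<\delta/N$, keep the frame. Set $\psi_{k+1}=\psi_k+\theta_k$ and $r_{k+1}=r_k\cos\theta_k$. Then $x_{k+1}-x_k=\lambda r_k\sin\theta_k\,u_i(\psi_{k+1})$.
- Otherwise pass to frame $i+1$ with $\phi_i=\psi_k+\theta_k$. Set $\psi_{k+1}=0$, $r_{k+1}=1$ and $q_{i+1}=x_k+a_iu_{i+1}-\lambda w_{i+1}$. Then $x_{k+1}-x_k=a_iu_{i+1}$.

In both cases $x_{k+1}-x_k$ is a positive multiple of $d_k$, and $g_{k+1}^Td_k=0$.

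Within one frame, each step that ends at an angle of at least $\delta$ adds less than $\delta/N$. Hence $\psi_k<2\delta$ for $k\le N$. It follows that every $\phi_i$ is admissible and that $1/2\le\cos\psi_k\le r_k\le1$. If frame $i(k)$ is eventually left, then $\phi_{i(k)}-\psi_k\ge\delta/N$. Also,

$$\|(q_j-q_i)-(z_j-z_i)\|\le2\bar\lambda|j-i|. \tag{19}$$

*Constructing the function.* We claim that, for $i=i(k)$ and every other frame $j$ that occurs,

$$H_i+g_k^T(q_j-q_i)<H_j. \tag{20}$$

For $j<i$, this follows from Lemma 4.4(ii) and (19), since $H_j-H_i=3\bar\lambda(i-j)$. For $j>i$, it suffices by (19) to show that $g_k^T(z_j-z_i)<-5\bar\lambda(j-i)$. If $j=i+1$, Lemma 4.4(iii) and (14) give

$$g_k^T(z_j-z_i)\le-\frac{s_0\delta}{36N}<-5\bar\lambda.$$

If $j\ge i+2$, Lemma 4.4(iv) gives $g_k^T(z_j-z_i)\le-c_0/2<-5N\bar\lambda$. This proves (20).

Let $m=\eta/(20R)$. Lemma 4.4(i) and (19) also give

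$$H_i-g_k^Tq_i\le\eta/8-\eta/4+2c_1<0,\qquad m\|q_i\|<\eta/10\le H_i. \tag{21}$$

For $\tau\in(0,1]$, define

$$f(y)=\max\Big\{m\|y\|,\ \max_{0\le k\le N}\big[H_{i(k)}+g_k^T(y-q_{i(k)})+\tau\|y-q_{i(k)}\|\big]\Big\}.$$

This function is convex and 2-Lipschitz. The finitely many strict inequalities (20) and (21) show that, for small $\tau$, we have $f(0)=0$ and $f(q_i)=H_i$. In particular, $m\|y\|\le f(y)\le2\|y\|$.

Moreover, $\partial f(q_{i(k)})$ contains the ball of radius $\tau$ about $g_k$. By (4), $p(x_k)=q_{i(k)}$ and

$$F(x)=H_{i(k)}+\frac{\|x-q_{i(k)}\|^2}{2\lambda}\qquad\text{near }x_k.$$

Thus (18) gives the true values and gradients of $F$. Since $g_{k+1}^Td_k=0$ and $F$ is strictly convex near $x_{k+1}$, this point is the unique minimizer on its search line. By induction, the method applied to $F$ generates exactly $x_0,\dots,x_N$.

Consequently,

$$F(x_N)\ge f(p(x_N))=H_{i(N)}\ge\eta/10,\qquad F(x_0)=\eta/8+\lambda/2\le\eta/7.$$

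Because $F(x)\ge m\|x\|-\lambda m^2/2$, the initial level set lies in the ball of radius $3R$.

*Rescaling.* For general $G,D,\lambda$, let $A=D/(3R)$ and $\tilde\lambda=\lambda G_0/(2A)$. If $f(y)=\frac12G_0A\,\tilde f(y/A)$, then $F(x)=\frac12G_0A\,\tilde F(x/A)$, where $\tilde F$ is the regularization of $\tilde f$ with parameter $\tilde\lambda$. This change of units turns the given rule into another rule satisfying (17).

We have $\tilde\lambda\le3Rc/(2N)$. The normalized construction therefore applies, and yields (i)–(iii), with

$$c=\min\{\delta,\ 2c_1/(3R),\ \eta/(60R)\}. \qquad\square$$

The minimizer is always the origin, so giving it to the rule in advance does not help. The first corollary concerns methods that use no regularization.

**Corollary 4.1**
Let $G,D>0$ and $N\ge1$, and consider any nonnegative rule. There are a continuously differentiable, convex, $G$-Lipschitz function $\Phi$ on $R^{2N+4}$ and a point $x_0$ with the following properties. The initial level set lies within distance $D$ of the minimizer, and (3) and (5) give

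$$\Phi(x_N)-\min\Phi\ge cGD.$$

*Proof*
Apply Theorem 4.1 with $\lambda=cD/(GN)$ and take $\Phi=F$. □

**Corollary 4.2**
Let $\mathcal E$ be the infimum, over nonnegative rules with exact line search on $F$, of the worst value of $F(x_N)-f^*$. The worst case is taken over all dimensions and all instances described in Proposition 2.2. Then

$$c^2\min\Big\{GD,\frac{D^2}{\lambda N}\Big\}\le\mathcal E\le2\min\Big\{GD,\frac{D^2}{\lambda N}\Big\}.$$

*Proof*
Combine Theorem 4.1 with Proposition 2.2. □

On the instances of Theorem 4.1, the given rule fails to halve the error in $N$ iterations, however large $N$ is. On the same instances, (9) shows that Algorithm 3.1 with exact line search halves it within $\lceil4/c^2\rceil$ iterations, when tuned for that number. This number is independent of $N$, $\lambda$ and the dimension.

## 5. Conclusions

Under exact line search, the sign of the parameter decides whether the recursion (3) can have a dimension-free rate on Lipschitz convex functions. No deterministic nonnegative formula has one, including WYL and the truncation of (7) at zero. On the Moreau-Yosida regularization, such formulas improve the dimension-free worst case of steepest descent by at most a constant factor. Formula (7) attains the optimal nonsmooth rate, either by taking negative values or by being combined with a step cap.

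The lower bound uses a dimension that grows with $N$, and its constant is very small. It does not cover randomized rules, Armijo or Wolfe line searches, or formulas that violate (17), such as the untruncated PRP formula.
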